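# Stochastic Reweighting without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic reweighted gradient descent (SRG) learns a sampling distribution that lowers the noise constant of SGD from $\sigma^2$ to $\sigma_*^2$, a gain of up to a factor $n$. Its analysis needs smoothness, although the definition of $\sigma_*^2$ does not. We show that the gain survives when smoothness is dropped, and that it then becomes optimal. Our algorithm takes one proximal step per iteration, stores $O(n)$ extra scalars, and learns its distribution from the lengths of its own steps. On strongly convex finite sums, possibly constrained and with no smoothness or Lipschitz assumption, its mean squared error after $K$ steps is at most $(1+o(1))\sigma_*^2/(\mu^2K)$. Conversely, on a suitable instance no order of the components and no step sizes do better, and the leading constant $1$ is sharp as $n\to\infty$. Shuffling, which beats SRG on smooth problems, can be worse by a factor of order $n$.

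## 1. Introduction

This paper concerns the finite-sum problem
$$
\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad n\ge2. \tag{1}
$$
The components may take the value $+\infty$, so each can carry its own constraint. We use two assumptions.

**Assumption 1.** Each $f_i$ is proper and lower semicontinuous, and $f_i-\frac{\mu_i}2\|\cdot\|^2$ is convex for a known $\mu_i\ge0$. The average $\mu:=\frac1n\sum_i\mu_i$ is positive.

**Assumption 2.** There are a point $x^*$ and subgradients $g_i\in\partial f_i(x^*)$ with $\sum_ig_i=0$.

The point $x^*$ is then the unique solution of (1). Assumption 2 follows from Assumption 1 when the components are finite, and otherwise asks that Lagrange multipliers exist. We call any such $g=(g_i)_{i=1}^n$ a *certificate*, and set
$$
\sigma_1(g):=\frac1n\sum_i\|g_i\|,\qquad \sigma_2^2(g):=\frac1n\sum_i\|g_i\|^2,\qquad \sigma_*:=\min_g\sigma_1(g),\qquad\sigma:=\min_g\sigma_2(g).
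$$
Note that $\sigma_1^2(g)\le\sigma_2^2(g)\le n\sigma_1^2(g)$. For differentiable components the only certificate is $g_i=\nabla f_i(x^*)$.

When the components are $L$-smooth, the mean squared error of SGD after $K$ steps decays like $\sigma^2/K$. El Hanchi & Stephens (2021) introduced SRG, which improves this to $\sigma_*^2/K$ using only a table of recent gradient norms (see also El Hanchi et al., 2022). Smoothness enters twice. It keeps the gradient steps stable, and it ensures that a gradient observed near $x^*$ is close to $g_i$.

The first use is unavoidable for gradient steps. Identical components have $\sigma_*=0$, yet gradient methods admit no rate that is uniform in $L$ (Nesterov, 2018). The remedy is to use *incremental proximal methods* (Bertsekas, 2011):
$$
x_{k+1}=\operatorname{prox}_{\gamma_kf_{i_k}}(x_k):=\arg\min_x\Big\{\gamma_kf_{i_k}(x)+\tfrac12\|x-x_k\|^2\Big\},\qquad i_k\in[n],\ \gamma_k>0. \tag{2}
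$$
Function-value guarantees for (2) usually assume Lipschitz components (Bertsekas, 2011; Vaidyan et al., 2026). For strongly convex components, however, uniform sampling has a guarantee in distance whose noise term depends only on $\sigma^2$ and $\mu$ (Asi & Duchi, 2019; Khaled & Jin, 2023). The closest work to ours is that of Richtárik et al. (2024). They treat every fixed sampling distribution for differentiable components, and observe that sampling proportionally to $\|\nabla f_i(x^*)\|$ reduces the noise to $\sigma_*^2$. That distribution depends on the solution.

The second use of smoothness is harder to remove. Without it, subgradients arbitrarily close to $x^*$ can be far from every certificate. There may also be many certificates, and $\sigma_*$ is then the value of an $\ell_1$ minimization over all of them. Samplers based on online learning (Namkoong et al., 2017; Borsos et al., 2018; El Hanchi & Stephens, 2020) do not resolve this. They assume bounded gradients, and they compete with the variance along the trajectory, which can stay large even when $\sigma_*=0$. This leads to our first question: *can $\sigma_*^2$ be attained with no regularity assumption on the components?*

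A second question comes from the experiments of El Hanchi & Stephens (2021), in which random shuffling beats both SGD and SRG. On smooth problems this is expected. Shuffling converges at a rate of order $1/K^2$ (Ahn et al., 2020), which is also the order of the known lower bounds for arbitrary permutations (Cha et al., 2023). On nonsmooth problems, the classical guarantees for cyclic orders are instead weaker than those for random sampling (Nedić & Bertsekas, 2001). So we ask: *without smoothness, can any way of ordering and weighting the components beat importance sampling?*

**Contributions.** We answer yes to the first question and, in the worst case, no to the second.

- We introduce the stochastic reweighted proximal method (SRP). It has the form (2), stores $O(n)$ extra scalars, and needs no problem constants other than the $\mu_i$.
- We prove a finite-time bound for SRP with leading term $(1+o(1))\sigma_*^2/(\mu^2K)$ (Theorem 1 and Corollary 1). The proof does not track subgradients. It rests on a deterministic inequality that holds for all certificates at once.
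- We construct an instance on which *every* sequence $(i_k,\gamma_k)$, even one chosen with full knowledge of the problem, has error at least $c_n\sigma_*^2/(\mu^2K)$. Here $c_n\ge1/8$ and $c_n\to1$ (Theorem 2). Methods that visit all components equally often cannot beat $\sigma^2/(24\mu^2K)$ (Theorem 3).
- We show that the second-order term of our bound cannot be improved beyond logarithmic factors (Theorem 4).
- SRP uses only distances. It therefore also improves the classical bound for inductive means in Hadamard spaces (Corollary 2).

Our optimality statements concern the class (2). Accelerated methods that store a dual vector per component, or compute full snapshots, reach rates of order $1/K^2$ (Woodworth & Srebro, 2016; Chambolle et al., 2018). They stand to SRP as SAGA and SVRG stand to SRG.

## 2. Algorithm

> **Algorithm 1 (SRP)**
>
> **Parameters:** $\theta\in(0,1/10]$ and $q:=\theta^{-1}\log(n/\theta)$
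>
> **Initialization:** $x_0\in\mathbb R^d$, $\ \alpha_0=1/\mu$, $\ Y_0=0$, $\ t_0^i=0$ for $i\in[n]$
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. $p_k^i=(1-\theta)\,t_k^i/Y_k^q+\theta/n$, with $p_k$ uniform if $Y_k=0$
> 2. draw $i_k\sim p_k$, and set $w_k=1/(np_k^{i_k})$ and $\gamma_k=\alpha_kw_k$
> 3. $x_{k+1}=\operatorname{prox}_{\gamma_kf_{i_k}}(x_k)$
> 4. $y_k=\|x_{k+1}-x_k\|/\alpha_k$ and $Y_{k+1}=Y_k+y_k$
> 5. $t_{k+1}^i=t_k^i+\mathbf 1\{i=i_k\}\,(Y_{k+1}^q-Y_k^q)$
> 6. $\alpha_{k+1}=\alpha_k/\sqrt{1+2\gamma_k\mu_{i_k}}$

Line 3 is the reweighted step of SRG made implicit. The new ingredient is the table $(t_k^i)_{i=1}^n$.

The last observed norm is a poor guide in our setting. If the same constraint is sampled twice in a row, the second projection does nothing, however large its multiplier is. We therefore record how much of the total movement each component has caused.

The number $Y_k$ is the length of the path so far, with each step measured in units of $\alpha_k$. Since $\sum_it_k^i=Y_k^q$, the vector $p_k$ is a probability vector, and $w_k\le1/\theta$. For $q=1$, the ratio $t_k^i/Y_k^q$ would be the share of the path due to component $i$. For large $q$, it is roughly that share within the most recent $1/q$ fraction of the path.

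The update of these shares is a linear reward–inaction rule (Narendra & Thathachar, 1989) with a particular learning rate. Mixing with the uniform distribution is standard in online learning (Herbster & Warmuth, 1998; Auer et al., 2002), and is used for SRG by El Hanchi et al. (2022). Favouring the components that force the iterate to move is in the spirit of Clarkson (1995) and Shalev-Shwartz & Wexler (2016). Line 6 is a randomized form of the step-size recursion of Chambolle & Pock (2011).

## 3. Implementation

One entry of the table changes per iteration, and the entries need not be sorted. We keep them in the leaves of a balanced binary tree whose internal nodes hold subtree sums. With probability $\theta$ we draw a uniform index. Otherwise we descend from the root, choosing each child in proportion to its sum.

Sampling and updating take $O(\log n)$ arithmetic operations. Storing the logarithms of the sums avoids forming the large numbers $Y_k^q$.

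## 4. Convergence analysis

We will see that step $k$ costs $2w_k\|g_{i_k}\|y_k-y_k^2$. Maximizing over $y_k$ would give the usual variance term $w_k^2\|g_{i_k}\|^2$, which the algorithm cannot observe. We keep the cost in its original form. It is then *linear* in the unknown norms $\|g_i\|$, with coefficients that the algorithm does observe.

### 4.1 Bounding the cost of $p_k$

The following proposition involves neither randomness nor the functions $f_i$.

**Proposition 1.** *Let $i_0,\dots,i_{K-1}\in[n]$ and $y_0,\dots,y_{K-1}\ge0$ be arbitrary, and define $Y_k,t_k,p_k,w_k$ from them as in Algorithm 1. Then for every $a\in[0,\infty)^n$, with $\bar a:=\frac1n\sum_ia_i$,*
$$
\sum_{k<K}\big(2w_ka_{i_k}y_k-y_k^2\big)\le\frac{(1+\theta)^2}{(1-\theta)^3}\,K\bar a^2+\frac{q\log(eK)}{\theta^3}\sum_{i=1}^na_i^2 .
$$

*Proof.* Put $Y=Y_K$, $a_{\max}=\max_ia_i$ and $\lambda=2a_{\max}/\theta$. Since $\sum_ky_k^2\ge Y^2/K$, the left side is at most $\lambda Y-Y^2/K$. We may thus assume $0<Y\le K\lambda$.

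Let $w_k'=1/(np_{k+1}^{i_k})$ be the weight of $i_k$ *after* the update. Line 5 cannot decrease the probability of $i_k$, so $w_k'\le w_k$. We first bound the sum with $w_k'$ in place of $w_k$, and then the difference.

*Step 1.* Fix $i$. For $s\in(Y_k,Y_{k+1}]$ let $\chi(s)=\mathbf 1\{i_k=i\}$ and
$$
\pi(s)=\frac\theta n+(1-\theta)\,\frac{t_k^i+\chi(s)(s^q-Y_k^q)}{s^q}.
$$
The function $\pi$ is continuous and piecewise smooth on $(0,Y]$. It takes values in $[\theta/n,1]$, and $\pi(Y_k)=p_k^i$ whenever $Y_k>0$. Differentiating gives
$$
\frac sq\,\pi'(s)=(1-\theta)\chi(s)-\pi(s)+\frac\theta n .
$$
In particular, $\pi$ is nondecreasing on the intervals where $\chi=1$. Hence
$$
(1-\theta)\sum_{k:\,i_k=i}\frac{y_k}{p_{k+1}^i}\le\int_0^Y\frac{(1-\theta)\chi}{\pi}\,ds\le\int_0^Y\Big(1+\frac sq(\log\pi)'\Big)ds=Y+\frac1q\int_0^Y\log\frac{\pi(Y)}{\pi(s)}\,ds,
$$
where the equality is an integration by parts. The last integrand is at most $\log(n/\theta)=\theta q$. Multiplying by $2a_i/n$ and summing over $i$, we obtain
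$$
\sum_k2w_k'a_{i_k}y_k\le2\,\frac{1+\theta}{1-\theta}\,\bar aY. \tag{3}
$$

*Step 2.* Let $D_k=2(w_k-w_k')a_{i_k}y_k$. We have $D_k\le\lambda y_k$, so the steps with $Y_{k+1}\le\lambda$ contribute at most $\lambda^2\le a_{\max}^2/\theta^3$ in total. For the other steps, Young's inequality and $w_k\le1/\theta$ give
$$
D_k\le\theta y_k^2+\frac{a_{i_k}^2}{\theta^3}\Big(1-\frac{w_k'}{w_k}\Big)^2\le\theta y_k^2+\frac{a_{i_k}^2}{\theta^3}\min\Big\{1,\ \log\frac{p_{k+1}^{i_k}}{p_k^{i_k}}\Big\}.
$$
At most one step has $Y_k<\lambda<Y_{k+1}$, and for it we bound the minimum by $1$.

It remains to treat the steps with $Y_k\ge\lambda$. If there are any, let $k_0$ be the first. For every $i$, the sequence $p_k^iY_k^q=(1-\theta)t_k^i+\theta Y_k^q/n$ is nondecreasing in $k$. Therefore
$$
\sum_{k\ge k_0:\,i_k=i}\log\frac{p_{k+1}^i}{p_k^i}\le\sum_{k=k_0}^{K-1}\log\frac{p_{k+1}^iY_{k+1}^q}{p_k^iY_k^q}\le\log\frac n\theta+q\log\frac Y\lambda\le\theta q+q\log K .
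$$
Since $2+\theta q\le q$, the three groups of steps together give
$$
\sum_kD_k\le\theta\sum_ky_k^2+\frac{q\log(eK)}{\theta^3}\sum_ia_i^2. \tag{4}
$$
Add (3) and (4), and subtract $\sum_ky_k^2$. The result follows from
$$
2\,\frac{1+\theta}{1-\theta}\,\bar aY-(1-\theta)\frac{Y^2}K\le\frac{(1+\theta)^2}{(1-\theta)^3}K\bar a^2.\qquad\square
$$

### 4.2 Useful lemmas

Proofs not given in the main text are in Appendix B. Fix a certificate $g$, and let $a_i=\|g_i\|$ and $\ell_i(x)=\langle g_i,x-x^*\rangle$. We use only three properties of these functions:

- **(C1)** $\ell_i$ is $a_i$-Lipschitz and $\ell_i(x^*)=0$.
- **(C2)** $\sum_i\ell_i(x)\ge0$ for all $x$.
- **(C3)** $f_i(x)\ge f_i(x^*)+\ell_i(x)+\frac{\mu_i}2\|x-x^*\|^2$ for all $x$.

The first lemma describes one step of the Lyapunov function $T^k:=\|x_k-x^*\|^2/\alpha_k^2$.

**Lemma 1.** *On every run of Algorithm 1,*
$$
T^{k+1}\le T^k-\frac{2w_k}{\alpha_k}\,\ell_{i_k}(x_k)+2w_ka_{i_k}y_k-y_k^2 .
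$$

The second controls the random step size. Let $\nu:=\max_i\mu_i/\mu$. It is at most $n$, and equals $1$ when the components share a modulus.

**Lemma 2.** *If $K\ge2$ and $K\ge8\nu\theta^{-3}\log K$, then $1/\alpha_K\ge(1-2\theta)\mu K$ with probability at least $1-K^{-4}$.*

### 4.3 Main results

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $K\ge2$ satisfy $K\ge8\nu\theta^{-3}\log K$. For every certificate $g$, Algorithm 1 satisfies*
$$
\mathbb E\|x_K-x^*\|^2\le(1+16\theta)\frac{\sigma_1^2(g)}{\mu^2K}+\frac{2\log(n/\theta)\log(eK)}{\theta^4}\cdot\frac{n\sigma_2^2(g)}{\mu^2K^2}+\frac{2\|x_0-x^*\|^2}{K^2}.
$$

The algorithm does not depend on $g$, so we may choose the certificate freely. Taking the minimizer of $\sigma_2$ and a constant $\theta$ recovers the order $\sigma^2/(\mu^2K)$ of uniform sampling after polylogarithmically many passes. Taking the minimizer of $\sigma_1$ and a small $\theta$ answers our first question.

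**Corollary 1.** *Let Assumptions 1 and 2 hold, $K\ge10^5n^2$ and $\theta=(n^2/K)^{1/5}$. Then*
$$
\mathbb E\|x_K-x^*\|^2\le\Big(1+3\Big(\frac{n^2}K\Big)^{1/5}\log^2K\Big)\frac{\sigma_*^2}{\mu^2K}+\frac{2\|x_0-x^*\|^2}{K^2}.
$$

Richtárik et al. (2024) use one distribution to optimize the contraction and another, which depends on $x^*$, to optimize the noise. Corollary 1 has both the average modulus $\mu$ and the noise $\sigma_*^2$, without knowledge of $x^*$.

Control variates require adding vectors attached to different points. SRP only measures distances, and so does its analysis. We record one consequence for Hadamard spaces, that is, complete CAT(0) spaces.

**Corollary 2.** *Let $z_1,\dots,z_n$ lie in a Hadamard space, let $f_i=\frac12\operatorname{dist}^2(\cdot,z_i)$, and let $x^*$ minimize $F$. Run Algorithm 1 with $\mu_i=1$ and distances in place of norms. Then Theorem 1 and Corollary 1 hold with $\|g_i\|$ replaced by $\operatorname{dist}(x^*,z_i)$.*

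Here line 3 moves a fraction $\gamma_k/(1+\gamma_k)$ of the way along the geodesic to $z_{i_k}$. The bound of Sturm (2003) for the inductive mean is $1/K$ times the mean squared distance to $x^*$. In the leading term, Corollary 2 replaces it by the squared mean distance.

## 5. Lower bounds

A *trajectory* is any sequence $x_0,\dots,x_K$ of the form (2). The rule that selects the indices and step sizes is unrestricted.

### 5.1 A thin cone

A good order makes successive steps cancel. Our instances prevent this by confining the iterate to a thin cone whose apex is the solution. The iterate keeps hitting the wall, and each projection pushes it up the axis.

Let $\tau\in(0,1]$, and let $h_1,\dots,h_n$ be vectors with sum zero. For $x=(u,v)$ with $v\in\mathbb R$, define
$$
C=\{(u,v):\|u\|\le\tau v\},\qquad f_i(x)=\tfrac12\|x\|^2-\langle h_i,u\rangle+\iota_C(x),\qquad x_0=(0,1). \tag{5}
$$
Here $\iota_C$ is $0$ on $C$ and $+\infty$ elsewhere. Given a trajectory, put
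$$
Z_k=\prod_{l<k}(1+\gamma_l),\qquad s_k=\gamma_kZ_k,\qquad X_k=(U_k,V_k)=Z_kx_k,\qquad\tilde U_k=U_k+s_kh_{i_k}.
$$

**Lemma 3.** *Instance (5) has $\mu_i=1$, $x^*=0$, and the unique certificate $g_i=(-h_i,0)$. On every trajectory, $Z_K=1+\sum_{k<K}s_k$, and $X_{k+1}$ is the projection of $(\tilde U_k,V_k)$ onto $C$. With $\delta_k:=\|\tilde U_k\|-\|U_{k+1}\|$, we have*
$$
U_{k+1}=\beta_k\tilde U_k\ \text{ for some }\beta_k\in(0,1],\qquad V_{k+1}=V_k+\tau\delta_k .
$$

*Proof.* The set $\partial f_i(0)$ is $(-h_i,0)$ plus the polar cone of $C$. Nonzero polar vectors have a negative last coordinate, so they cannot sum to zero. This proves the first claim.

Completing the square shows that $x_{k+1}$ is the projection of $(x_k+\gamma_k(h_{i_k},0))/(1+\gamma_k)$ onto $C$. Projection onto a cone is positively homogeneous, and $s_k=Z_{k+1}-Z_k$. This gives the second claim.

If $\|\tilde U_k\|\le\tau V_k$, then $\beta_k=1$ and $\delta_k=0$. Otherwise, since $V_k>0$ by induction, the projection lies on the boundary ray in the direction of $\tilde U_k$. Then $V_{k+1}=(V_k+\tau\|\tilde U_k\|)/(1+\tau^2)$ and $\|U_{k+1}\|=\tau V_{k+1}$. Thus $\delta_k=(\|\tilde U_k\|-\tau V_k)/(1+\tau^2)>0$ and $V_{k+1}-V_k=\tau\delta_k$. $\square$

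### 5.2 Optimality of importance sampling

**Theorem 2.** *For all $K\ge n\ge2$ there is an instance in $\mathbb R^{n+1}$ with $\mu_i=1$, $\sigma_*=1$ and $\|x_0-x^*\|=1$ such that every point $\hat x$ in the convex hull of any trajectory satisfies*
$$
\|\hat x-x^*\|^2\ge\frac1K\max\Big\{\frac18,\ 1-\frac{40}{n^{1/10}}\Big\}.
$$

We have not optimized the remainder $40n^{-1/10}$.

Call a method of the form (2) *black-box* if it selects $(i_k,\gamma_k)$ from $n$, $K$, the $\mu_i$, the past iterates and an independent random seed. SRP is black-box. Let $\mathcal E(n,K)$ be the minimax value of $\mathbb E\|x_K-x^*\|^2$ for black-box methods, over instances of any dimension with $\mu_i=1$, $\sigma_*\le1$ and $\|x_0-x^*\|\le1$. Corollary 1 and Theorem 2 immediately give the following.

**Corollary 3.** *If $n\to\infty$ and $K/(n^2\log^{10}K)\to\infty$, then $K\,\mathcal E(n,K)\to1$.*

The next theorem covers cyclic orders, random reshuffling and optimized permutations, with arbitrary step sizes.

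**Theorem 3.** *Let $K$ be a positive multiple of $n$. There is an instance in $\mathbb R^2$ with $\mu_i=1$, $\sigma_*<2$, $\sigma^2=n-1$ and $\|x_0-x^*\|=1$ with the following property. If a trajectory uses each index $K/n$ times, then every $\hat x$ in its convex hull satisfies $\|\hat x-x^*\|^2\ge n/(24K)$.*

On this instance SRP has error at most $(4+o(1))/K$. The ranking of shuffling and importance sampling is thus the reverse of the one seen on smooth problems.

**Remark.** The indicator in (5) is not essential. Replace it by $\frac L2\operatorname{dist}^2(\cdot,C)$, which leaves $x^*$ and the certificate unchanged, and put $H=\max_i\|h_i\|$. With $\gamma'=\gamma/(1+\gamma)$, a step from $x$ now ends within
$$
\frac{\operatorname{dist}(x,C)+\gamma'H}{1+\gamma'L}
$$
of the corresponding step for (5), which ends in $C$. By induction this quantity is at most $H/L$. Proximal maps are nonexpansive, so the two trajectories stay within $KH/L$ of each other. Theorems 2 and 3 therefore limit every guarantee for smooth problems that is uniform in $L$.

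### 5.3 The price of learning the distribution

Our last result concerns the second term of Theorem 1. Its proof adapts the hidden chain of Carmon et al. (2021).

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds whenever $n\le K\le n^2/66$. For every black-box method, there are an instance with $\mu_i=1$ and $x_0\ne x^*$, and a certificate $g$, such that*
$$
\mathbb E\|x_K-x^*\|^2\ge\frac14\|x_0-x^*\|^2\ge c\max\Big\{\frac{n\sigma_2^2(g)}{K^2},\ \frac{n^3\sigma_1^2(g)}{K^3}\Big\}.
$$

For constant $\theta$ and $n\le K\ll n^{3/2}$, the first and third terms of Theorem 1 are negligible on this instance, and the second is attained up to logarithmic factors.

In the worst case, the number of steps needed to enter the $\sigma_*^2/K$ regime is therefore at least of order $n^{3/2}$ and, up to logarithms, at most $n^2$. We leave the exact exponent open. On smooth, well-conditioned problems, the analysis of SRG gives a shorter initial phase than ours.

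# Supplementary material

## A. Standard results

**Lemma 4.** *If $x^+=\operatorname{prox}_{\gamma f_i}(x)$, then for every $z$,*
$$
\gamma f_i(z)+\tfrac12\|z-x\|^2\ge\gamma f_i(x^+)+\tfrac12\|x^+-x\|^2+\tfrac{1+\gamma\mu_i}2\|z-x^+\|^2 .
$$

*Proof.* The left side is a $(1+\gamma\mu_i)$-strongly convex function of $z$, minimized at $x^+$. $\square$

**Lemma 5.** *Let $b_0,\dots,b_{K-1}$ be random variables in $[0,B]$, each with conditional mean $\mu$ given the past. Then*
$$
\mathbb P\Big(\sum_kb_k\le(1-\theta)\mu K\Big)\le\exp\Big(-\frac{\theta^2\mu K}{2B}\Big).
$$

*Proof.* Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the conditional mean of $e^{-\lambda b_k}$ is at most $\exp(-\lambda\mu+\lambda^2B\mu/2)$ for $\lambda\geq 0$. Iterate this bound, and apply Markov's inequality with $\lambda=\theta/B$. $\square$

We also use four facts about Hadamard spaces (Bridson & Haefliger, 1999, I.1.14, II.1.7–1.9 and II.3.6; Sturm, 2003). Fix a base point $x^*$, write $r(x)=\operatorname{dist}(x^*,x)$, and let $\angle(x,z)\in[0,\pi]$ be the Alexandrov angle at $x^*$.

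- **(H1)** Each function $\frac12\operatorname{dist}^2(\cdot,z)$ is $1$-strongly convex along geodesics.
- **(H2)** Angles satisfy the triangle inequality.
- **(H3)** $\operatorname{dist}^2(x,z)\ge r(x)^2+r(z)^2-2r(x)r(z)\cos\angle(x,z)$.
- **(H4)** For $x,z\ne x^*$, the derivative of $\operatorname{dist}(\cdot,z)$ at $x^*$ along the unit-speed geodesic towards $x$ is $-\cos\angle(x,z)$.

## B. Missing proofs

### B.1 Proof of Lemma 1

Write $i=i_k$. Apply Lemma 4 with $z=x^*$, and bound $f_i(x_{k+1})$ from below by (C3). This gives
$$
(1+2\gamma_k\mu_i)\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\gamma_k\ell_i(x_{k+1})-\alpha_k^2y_k^2 .
$$
By (C1), $\ell_i(x_{k+1})\ge\ell_i(x_k)-a_i\alpha_ky_k$. Substitute this and $\gamma_k=\alpha_kw_k$, and divide by $\alpha_k^2$. By line 6 of the algorithm, the left side becomes $T^{k+1}$. $\square$

### B.2 Proof of Lemma 2

Let $W_k=1/\alpha_k$ and $b_k=w_k\mu_{i_k}$. Then $0\le b_k\le B:=\nu\mu/\theta$, and the conditional mean of $b_k$ is $\mu$. Line 6 reads $W_{k+1}^2=W_k^2+2b_kW_k$. Using $\frac{t-1}{t+1}\le\frac12\log t$ for $t\ge1$, we get
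$$
b_k=W_{k+1}-W_k+b_k\frac{W_{k+1}-W_k}{W_{k+1}+W_k}\le W_{k+1}-W_k+\frac B2\log\frac{W_{k+1}}{W_k}.
$$
Suppose that $W_K<(1-2\theta)\mu K$. Summing over $k$, and using $W_0=\mu$ and the condition on $K$,
$$
\sum_{k<K}b_k\le(1-2\theta)\mu K+\frac B2\log K\le(1-\theta)\mu K .
$$
By Lemma 5, this has probability at most $\exp(-\theta^3K/(2\nu))\le K^{-4}$. $\square$

### B.3 Proof of Theorem 1

All random variables below take finitely many values. The quantities $x_k$, $\alpha_k$ and $p_k$ are determined by the past. Hence the conditional mean of $w_k\ell_{i_k}(x_k)/\alpha_k$ is $\frac1{n\alpha_k}\sum_i\ell_i(x_k)$, which is nonnegative by (C2). Summing Lemma 1 and applying Proposition 1 on each run,
$$
\mathbb E\,T^K\le\mu^2\|x_0-x^*\|^2+\frac{(1+\theta)^2}{(1-\theta)^3}K\sigma_1^2(g)+\frac{q\log(eK)}{\theta^3}\,n\sigma_2^2(g). \tag{6}
$$

We also need a bound valid on every run. By (C1), $-\ell_{i_k}(x_k)/\alpha_k\le a_{i_k}\sqrt{T^k}$. Moreover, $2w_ka_{i_k}y_k-y_k^2\le w_k^2a_{i_k}^2$. Lemma 1 therefore gives $\sqrt{T^{k+1}}\le\sqrt{T^k}+a_{\max}/\theta$. As $\alpha_K\le1/\mu$,
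$$
\|x_K-x^*\|\le\|x_0-x^*\|+\frac{Ka_{\max}}{\theta\mu}.
$$

Splitting the expectation according to the event of Lemma 2,
$$
\mathbb E\|x_K-x^*\|^2\le\frac{\mathbb E\,T^K}{(1-2\theta)^2\mu^2K^2}+\frac{2\|x_0-x^*\|^2}{K^4}+\frac{2a_{\max}^2}{\theta^2\mu^2K^2}.
$$
Now insert (6). The function $(1+\theta)^2(1-\theta)^{-3}(1-2\theta)^{-2}$ is convex on $[0,1/10]$, equals $1$ at $0$, and is below $2.6$ at $1/10$. It is thus at most $1+16\theta$, which gives the first term of the theorem. The other two follow from $(1-2\theta)^{-2}\le1.6$, $a_{\max}^2\le n\sigma_2^2(g)$, $2\theta^{-2}\le0.4\,q\theta^{-3}$ and $2K^{-2}\le0.4$. $\square$

### B.4 Proof of Corollary 1

We have $\theta\le1/10$. Since $K\ge4\cdot10^5$, we have $K^{2/5}\ge8\log K$, so $K\theta^3=K^{2/5}n^{6/5}\ge8\nu\log K$. Theorem 1 therefore applies, and we take $g$ with $\sigma_1(g)=\sigma_*$.

We use $n\sigma_2^2(g)\le n^2\sigma_*^2=\theta^5K\sigma_*^2$, together with $\log(n/\theta)\le\frac12\log K$ and $\log(eK)\le2\log K$. The second term of Theorem 1 is then at most $2\theta\log^2K\cdot\sigma_*^2/(\mu^2K)$. Finally, $16\le\log^2K$. $\square$

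### B.5 Proof of Corollary 2

The proofs above use the geometry of the space only through Lemma 4 and (C1)–(C3). Lemma 4 holds by (H1). Define
$$
\ell_i(x)=-r(z_i)\,r(x)\cos\angle(x,z_i),
$$
with value $0$ if $x=x^*$ or $z_i=x^*$. Then (C3) is (H3).

By (H4), $\ell_i(x)$ is the derivative of $f_i$ at $x^*$ along the geodesic to $x$, parametrized by $[0,1]$. Since $x^*$ minimizes $F$, (C2) follows.

For (C1), assume $z_i\ne x^*$, and map $x$ to the point of the plane with polar coordinates $(r(x),\angle(x,z_i))$. By (H2), the angle between the images of $x$ and $x'$ is at most $\angle(x,x')$. By (H3), the map is therefore $1$-Lipschitz. The function $\ell_i$ is $-r(z_i)$ times its first Cartesian coordinate, so (C1) holds with $a_i=r(z_i)$. $\square$

### B.6 Proof of Theorem 2

In (5), take $h_i=(e_i-\mathbf 1/n)/\sqrt{1-1/n}\in\mathbb R^n$. These are unit vectors with sum zero and $\langle h_i,h_j\rangle=-1/(n-1)$ for $i\ne j$. Thus $\sigma_*=1$.

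We bound the last coordinate $v_K=V_K/(1+S)$ from below, where $S=\sum_{k<K}s_k$. The argument allows $s_k=0$, a step that leaves $X_k$ unchanged. The same bound therefore holds for every earlier iterate, and hence for every convex combination. We choose $\tau$ according to which of the two stated bounds is larger.

**The bound $1/8$.** Let $\tau=1/\sqrt{2K}$. By Lemma 3, $V_k$ is nondecreasing, so $\|U_k\|\le\tau V_K$ for all $k\le K$. Hence
$$
s_k=\|\tilde U_k-U_k\|\le\delta_k+2\tau V_K .
$$
Summing and using $\sum_k\delta_k=(V_K-1)/\tau$ gives $\tau S\le2V_K-1$. Therefore
$$
v_K\ge\frac{1+\tau S}{2(1+S)}\ge\frac\tau2, \tag{7}
$$
and $v_K^2\ge1/(8K)$.

**The sharp bound.** Let $R=n^{1/10}$, which we may assume exceeds $40$, and let $\tau=R/\sqrt K\le1$. We claim that
$$
\|X_K\|^2\ge\Big(1-\frac{37}R\Big)\frac{S^2}K. \tag{8}
$$
This is trivial if $S=0$. Otherwise, the recursion for $X_k$ and the claim are both homogeneous in $(X_0,s_0,\dots,s_{K-1})$, so we rescale to have $S=K$. We may also assume $\|X_K\|^2\le K$, since (8) holds otherwise. Then $V_k\le\sqrt K$, and Lemma 3 gives
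$$
\|U_k\|\le R\ \text{ for all }k\le K,\qquad\sum_k\delta_k\le K/R .
$$

*Step 1: long steps.* Call step $k$ *long* if $s_k>4R$, and *short* otherwise. A long step has $\delta_k\ge s_k-2R\ge s_k/2$, so the long steps have total length at most $2K/R$. A long step also ends on the boundary of $C$. Hence $\|X_{k+1}\|^2=(1+\tau^2)V_{k+1}^2\ge\|X_k\|^2$.

*Step 2: short steps.* Let $\rho_k=\sqrt{1+\tau^2}\,\delta_k$ be the distance from $(\tilde U_k,V_k)$ to $C$. Since $X_k\in C$, we have $\rho_k\le s_k$. Put $\eta_k=\max_j\langle-h_j,U_k\rangle\in[0,R]$. The projection onto a convex cone is orthogonal to its residual, so
$$
\|X_{k+1}\|^2-\|X_k\|^2=s_k^2-\rho_k^2+2s_k\langle h_{i_k},U_k\rangle\ge2(s_k-\rho_k)-1-2s_k\eta_k .
$$
Here we used $s_k^2-\rho_k^2\ge(s_k-\rho_k)^2\ge2(s_k-\rho_k)-1$. Sum over the short steps, and use Step 1 and $2\sum_k\rho_k\le3K/R$:
$$
\|X_K\|^2\ge K-\frac{7K}R-2\sum_{k\text{ short}}s_k\eta_k. \tag{9}
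$$

*Step 3: cancellations are small.* Cut the steps into consecutive blocks of $\lceil n/2\rceil$, the last possibly shorter. Let step $k$ lie in the block that starts at $k_0$, and put $\Omega_k=\sum_{l=k_0}^{k-1}s_l$. Unrolling Lemma 3,
$$
U_k=\beta\,U_{k_0}+D,\qquad D=\sum_{j=1}^nc_jh_j,\qquad\beta=\prod_{l=k_0}^{k-1}\beta_l .
$$
The coefficients $c_j$ are nonnegative, at most $n/2$ of them are nonzero, and their sum $\Sigma$ is at least $\beta\Omega_k$. By the Cauchy–Schwarz inequality,
$$
4R^2\ge\|D\|^2=\frac{n\sum_jc_j^2-\Sigma^2}{n-1}\ge\frac{\Sigma^2}{n-1}.
$$
Recall that $\sqrt n=R^5$. The bound on $\Sigma$ has two consequences:
$$
\langle-h_j,D\rangle\le\frac\Sigma{n-1}\le\frac{2R}{\sqrt{n-1}}\le\frac3R\ \text{ for all }j,\qquad\beta\,\Omega_k\le2R^6 .
$$
If $\Omega_k\ge n/R^2=R^8$, then $\beta\|U_{k_0}\|\le2/R$, and so $\eta_k\le5/R$. The same bound holds throughout the first block, where $U_{k_0}=0$.

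There are at most $2K/n$ other blocks. In each, the short steps with $\Omega_k<n/R^2$ have total length at most $n/R^2+4R$, and for them we use $\eta_k\le R$. Altogether,
$$
\sum_{k\text{ short}}s_k\eta_k\le\frac{5K}R+\frac{2K}n\Big(\frac n{R^2}+4R\Big)R\le\frac{15K}R .
$$
With (9), this proves (8).

*Step 4: conclusion.* Return to the original scale, where $\|X_K\|\ge V_K\ge1$. Together with (8), this gives
$$
1+S\le\|X_K\|\,\frac{1+\sqrt K}{\sqrt{1-37/R}}.
$$
Since $X_K\in C$, we have $V_K^2\ge\|X_K\|^2/(1+\tau^2)$. Both $K^{-1/2}$ and $\tau^2$ are at most $1/R$, because $K\ge n$. Hence
$$
v_K^2\ge\frac{1-37/R}{K(1+K^{-1/2})^2(1+\tau^2)}\ge\frac{1-40/R}K.\qquad\square
$$

### B.7 Proof of Theorem 3

In (5), let $u$ be a scalar, $h_1=-(n-1)$, and $h_i=1$ for $i\ge2$. By Lemma 3, $\sigma_*=2(n-1)/n$ and $\sigma^2=n-1$. Put $N=2K/n+1$ and $\tau=1/\sqrt{2N}$.

Index $1$ is used at most $K/n$ times. The steps therefore split into at most $N$ runs, within each of which $h_{i_k}$ has constant sign.

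In a run of positive sign, only the wall $u=\tau v$ can be hit, so $U_{k+1}-U_k=s_k|h_{i_k}|-\delta_k$. Since $|h_{i_k}|\ge1$ and $|U_k|\le\tau V_K$, the sum of $s_k-\delta_k$ over the run is at most $2\tau V_K$. Runs of negative sign are symmetric.

Summing over the runs, with $S=\sum_ks_k$, gives $S\le(V_K-1)/\tau+2N\tau V_K$, that is, $\tau S\le2V_K-1$. As in (7), $v_K\ge\tau/2$. The same argument applies to every earlier iterate. Every point of the convex hull thus has squared norm at least $1/(8N)\ge n/(24K)$. $\square$

### B.8 Proof of Theorem 4

Let $m=\lceil32K/n\rceil$, so that $m\le33K/n\le n/2$. Denote the coordinates of $x\in\mathbb R^m$ by $x^{(1)},\dots,x^{(m)}$, and set $x^{(0)}:=1$ and $e_0:=0$. For an injection $\phi:[m]\to[n]$, define
$$
f_{\phi(j)}(x)=\tfrac12\|x\|^2+\iota_{\{x^{(j)}\ge x^{(j-1)}\}}(x),\qquad j\in[m].
$$
Let all other components equal $\frac12\|x\|^2$, and start from $x_0=0$.

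The solution is $x^*=\mathbf 1$, so $\|x_0-x^*\|^2=m$. A certificate is given by $g_{\phi(j)}=\mathbf 1-n(m-j+1)(e_j-e_{j-1})$, and $g_i=\mathbf 1$ for the other indices. It satisfies $\sigma_1(g)\le3m^2$ and $n\sigma_2^2(g)\le5n^2m^3$. Since $nm\le33K$, the second inequality of the theorem follows.

For the first inequality, fix the seed of the method and draw $\phi$ uniformly. Stage $1$ starts at step $0$. Stage $j$ ends with its first step that uses $\phi(j)$, and stage $j+1$ starts right after.

By induction, until stage $j$ ends the iterates are supported on the first $j-1$ coordinates. A step on $\phi(l)$ with $l>j$ then acts exactly like an unconstrained step. So, up to the moment when $\phi(j)$ is selected in stage $j$, the run coincides with the run on the instance that has only the first $j-1$ constraints.

That run is determined by $\phi(1),\dots,\phi(j-1)$, and given these values $\phi(j)$ is uniform over at least $n/2$ indices. Hence stage $j$ is completed in at most $n/8$ steps with probability at most $1/4$.

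Let $J=\lceil m/2\rceil$, and note that $K\le Jn/16$. If the first $J$ stages are completed within $K$ steps, more than $J/2$ of them take at most $n/8$ steps. By Markov's inequality this has probability at most $1/2$. Otherwise, at least $m/2$ coordinates of $x_K$ vanish.

It follows that $\mathbb E\|x_K-x^*\|^2\ge m/4$ on average over $\phi$ and the seed. The same bound therefore holds for some fixed $\phi$. $\square$
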